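# Efficient Covariate Shift Needs Many Test Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adil and Błasiok showed how to estimate the test mean of an arbitrary bounded function from labeled training samples and unlabeled test samples, when the two distributions are close Gaussians in $\mathbb R^d$. Their polynomial-time algorithm uses $O(D/\varepsilon^2)$ samples of each kind, where $D=d$ for isotropic Gaussians and $D=d^2$ in general. We determine how far the number of test samples can be reduced. With unlimited time, $O(1/\varepsilon^2)$ test samples suffice in every dimension, and the labeled sample complexity does not increase. In polynomial time, neither the exponent $1$ nor the exponent $2$ can be lowered, unless Learning With Errors in dimension $\ell$ can be solved in time $2^{O(\sqrt\ell\log\ell)}$. Under the sparse parity conjecture we also find the tradeoff: with $m$ test samples, the optimal running time is $(D/m)^{\Theta(\log(1/\varepsilon)/\log\log(1/\varepsilon))}$, up to polynomial factors, over a wide range of $m$. For statistical query algorithms the lower bound is unconditional.

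## 1 Introduction

Under covariate shift, a learner gets labels from one feature distribution and is evaluated on another, while the labeling rule stays fixed. Adil and Błasiok [AB25] isolated a basic task in this setting, *covariate-shifted mean estimation*. There is an unknown and otherwise arbitrary function $f:\mathbb R^d\to[-1,1]$. An algorithm receives $n$ pairs $(x_i,f(x_i))$ with $x_i\sim p_{\rm tr}$, and $m$ unlabeled points from $p_{\rm te}$. It must estimate $\mathbb E_{p_{\rm te}}f$ to within $\varepsilon$.

For two close Gaussians, their algorithm learns both distributions and reweights the labels. It takes polynomial time and $n,m=O(D/\varepsilon^2)$ samples. Here $D=d$ when both covariances are the identity, and $D=d^2$ otherwise.

The two kinds of samples are different resources. A large labeled set may be collected once and reused for many new populations, each of which is seen only briefly. Moreover, $O(1/\varepsilon^2)$ test samples would be enough if $f$ were known. This suggests two questions.

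1. Does the number of test samples have to grow with the dimension?
2. Is the answer the same for polynomial-time algorithms?

Both answers are no, the second under a standard hardness assumption. An efficient algorithm needs nearly as many test samples as it takes to learn $p_{\rm te}$, and the reason is purely computational.

### 1.1 Related Works

**Covariate shift with unrestricted labels.** The closest work is [AB25]. Its lower bound concerns labeled samples and large density ratios, and does not grow with the dimension. Ben-David and Urner [BU12] study the value of unlabeled target data and prove information-theoretic lower bounds for unstructured distributions. Computational questions under distribution shift have been studied for learning a concept class [KK21, KSV24, Sta26]. We know of no earlier computational lower bound on the number of test samples for the problem of [AB25].

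**Inference without knowing the target.** Kim, Kern, Goldwasser, Kreuter and Reingold [KKG+22] observed that a predictor that is unbiased under every shift in a class can simply be averaged over the test sample. Our statistical upper bound applies their idea to Gaussian shifts. Our lower bound implies that such a predictor cannot be learned and evaluated efficiently, even for mean shifts of a standard Gaussian.

**Computational sample complexity.** Gaps between statistical and efficient sample complexity go back to [DGR99] and are well known in sparse estimation [BR13, BBH18]. We borrow several tools:

- Parities were embedded in Gaussian space through signs in [KK14].
- Rejection sampling is a standard device in average-case reductions [BBH18].
- Adding complementary Gaussian noise to reach a spherical covariance is common in lattice cryptography [Pei10, Mic18].
- Our passage from lattices to sparse parities adapts the hybrid argument of [Mic18, GVV22], and we claim no novelty for it. Vardi [Var26] has recently proved related lattice-based hardness for juntas.
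- Our algorithm uses unbiased estimates of polynomials, in the tradition of [RLTV08, KV18].

The new step is to simulate almost $D$ samples from a test distribution that depends on a secret, without knowing the secret.

### 1.2 Our Results

We first show that the dependence of $m$ on the dimension is not statistically necessary.

**Theorem 1.1** (Informal Statement of Theorem 3.1). *For close Gaussians, $O(D/\varepsilon^2)$ labeled samples and $O(1/\varepsilon^2)$ test samples suffice.*

Our main result is that efficient algorithms can achieve almost none of this saving.

**Theorem 1.2** (Informal Statement of Theorem 5.1). *Suppose that Learning With Errors in dimension $\ell$ cannot be solved in time $2^{O(\sqrt\ell\log\ell)}$, and let $c>0$. Then no $\mathrm{poly}(d/\varepsilon)$-time algorithm works with $d^{1-c}\,\mathrm{poly}(1/\varepsilon)$ test samples for isotropic Gaussians, or with $d^{2-c}\,\mathrm{poly}(1/\varepsilon)$ test samples for general Gaussians.*

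This holds when $p_{\rm tr}$ is known to be standard Gaussian, and with any polynomial number of labeled samples. The algorithms of [AB25] show that both exponents are optimal.

Next we quantify the cost of missing test samples. Write $\kappa=\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$.

**Theorem 1.3** (Informal Statement of Theorems 5.3 and 6.1). *Assume the sparse parity conjecture. Let $d\ge\varepsilon^{-C}$ and $C(D/d)\varepsilon^{-3}\le m\le D/\ln^C(1/\varepsilon)$. Up to $\mathrm{poly}(d)$ factors, the optimal running time with $m$ test samples is $(D/m)^{\Theta(\kappa)}$.*

For example, let $\varepsilon=d^{-c}$ for a small constant $c$. Then polynomial time is achievable exactly when $m\ge D/(\log d)^{O(1)}$.

Finally, Theorem 5.4 gives an unconditional lower bound for algorithms that see the labels through statistical queries. When $m\ge Dd^{-1/4}$, its exponent $(2+o(1))\kappa$ agrees with that of our algorithm, including the leading constant.

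## 2 Preliminaries

**Notation.** We write $\gamma=\mathcal N(0,I)$, and $|\cdot|$ for the Euclidean or Frobenius norm. The letters $C,c$ denote absolute constants, and $\varepsilon$ is smaller than an absolute constant. Running time is at least the number of samples used. We describe procedures in exact arithmetic, as is customary. Running them with polynomially many bits changes all probabilities negligibly.

**Definition 2.1.** Gaussians $p_{\rm tr}=\mathcal N(\mu_{\rm tr},\Sigma_{\rm tr})$ and $p_{\rm te}=\mathcal N(\mu_{\rm te},\Sigma_{\rm te})$ are *close* if
$$|\Sigma_{\rm tr}^{-1/2}(\mu_{\rm te}-\mu_{\rm tr})|\le1,\qquad |\Sigma_{\rm tr}^{-1/2}\Sigma_{\rm te}\Sigma_{\rm tr}^{-1/2}-I|\le 1/10 .$$
An algorithm solves the *general problem* ($D=d^2$) if, for every close pair and every measurable $f:\mathbb R^d\to[-1,1]$, its error is at most $\varepsilon$ with probability at least $0.9$. In the *isotropic problem* ($D=d$), both covariances equal $I$. Statements involving $D$ apply to both problems.

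### Gaussian Random Variables

Let $\mathcal P$ be the set of $\theta=(\mu,\Delta)$ with $|\mu|\le2$, $\Delta$ symmetric and $|\Delta|\le1/8$. In the isotropic problem we also require $\Delta=0$. Put $p_\theta=\mathcal N(\mu,I+\Delta)$ and $w_\theta=p_\theta/\gamma$.

**Fact 2.2** (Whitening; see [ABH+20, Appendix C]). *Let $\eta\le1/50$. The empirical moments of $O(D/\eta^2)$ training samples give an affine change of coordinates after which, with probability $0.99$, we have $p_{\rm tr}=p_{\theta_{\rm tr}}$ with $|\theta_{\rm tr}|\le\eta$.*

In the isotropic problem this change is a translation. For a close pair, the triangle inequality then gives $p_{\rm te}=p_{\theta_{\rm te}}$ with $\theta_{\rm te}\in\mathcal P$ and $|\mu_{\rm te}|\le3/2$.

**Fact 2.3** ([DS01, Theorem II.13]). *If $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix all lie within $\sqrt b+t$ of $\sqrt a$, except with probability $2e^{-t^2/2}$.*

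We also use Pinsker's inequality, $\|p-q\|_1\le\sqrt{2D_{KL}(p\|q)}$, and Gaussian hypercontractivity: $\|P\|_a\le(a-1)^{r/2}\|P\|_2$ for $a\ge2$ and polynomials $P$ of degree $r$ [O'D14].

### Hardness Assumptions

**Definition 2.4** (Sparse parity with noise). In $\mathrm{SPN}(N,k,\beta)$ we receive independent examples $(z,y)\in\{\pm1\}^N\times\{\pm1\}$ with $z$ uniform and
$$\mathbb E[y\mid z]=\beta^*\chi_S(z),\qquad \chi_S(z)=\prod_{j\in S}z_j .$$
The set $S$ is unknown and has size $k$. We must decide whether $\beta^*=\beta$ (*planted*) or $\beta^*=0$ (*null*), with success probability $0.8$ in each case.

For constant $\beta$, the known algorithms take time $N^{\Omega(k)}$ [Val15]. Faster algorithms for learning sparse noisy parities would also speed up the learning of juntas and DNFs [FGKP09]. We use the following form of the usual conjecture.

**Conjecture 2.5.** There is $c_0>0$ such that, for all large $N$ and all $1/c_0\le k\le N^{c_0}$, the problem $\mathrm{SPN}(N,k,1/2)$ requires time $N^{c_0k}$, even non-uniformly.

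**Definition 2.6** (Learning With Errors [Reg09]). In $\mathrm{LWE}(\ell,q,\sigma)$ we receive samples $(a_i,b_i)$ with $a_i$ uniform in $\mathbb Z_q^\ell$. Either the $b_i$ are independent and uniform in $\mathbb T=\mathbb R/\mathbb Z$, or $b_i=\langle a_i,r\rangle/q+e_i \bmod 1$ for a uniform secret $r\in\mathbb Z_q^\ell$ and independent $e_i\sim\mathcal N(0,\sigma^2)$. We must distinguish the two cases with constant advantage.

For $q\approx\ell^2$ and $\sigma=\ell^{-1/2}$, for example, the known algorithms take time $2^{\Omega(\ell)}$.

## 3 Few Test Samples Suffice with Unlimited Time

This section removes the dimension from the number of test samples.

**Theorem 3.1.** *Algorithm 1 solves the problem with $n=O(D/\varepsilon^2)$ and $m=O(1/\varepsilon^2)$.*

The bound on $m$ is optimal. Even for the known function $f=\operatorname{sign}(x_1)$, one has to distinguish the test means $\pm2\varepsilon e_1$.

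> **Algorithm 1: Averaging a surrogate**
> 1. Whiten using Fact 2.2 with $\eta=c\varepsilon$. Fix a $c\varepsilon$-net $\mathcal P_*$ of $\mathcal P$.
> 2. From fresh labeled samples, compute an estimate $\widehat F(\theta)$ of $\mathbb E_{p_\theta}f$ for each $\theta\in\mathcal P_*$.
> 3. In a fixed enumeration of rational step functions $g:\mathbb R^d\to[-1,1]$, take the first with $|\mathbb E_{p_\theta}g-\widehat F(\theta)|\le\varepsilon/6$ for all $\theta\in\mathcal P_*$. If there is none, take $g=0$.
> 4. **Return** the average of $g$ over the test samples.

We need two lemmas, which are proved in Appendix A.

**Lemma 3.2.** *For $\theta,\theta'\in\mathcal P$, we have $\|w_\theta\|_{L^4(\gamma)}\le C$ and $\|w_\theta-w_{\theta'}\|_{L^4(\gamma)}\le C|\theta-\theta'|$.*

**Lemma 3.3.** *Suppose whitening succeeds. The net can be chosen so that $O(D/\varepsilon^2)$ labeled samples give, with probability $0.99$, estimates with $|\widehat F(\theta)-\mathbb E_{p_\theta}f|\le\varepsilon/8$ for all $\theta\in\mathcal P_*$.*

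*Proof of Theorem 3.1.* On the event of Lemma 3.3, $f$ satisfies the finitely many constraints of Step 3 with slack. Hence some step function satisfies them too. Let $\theta\in\mathcal P_*$ be nearest to $\theta_{\rm te}$. For small enough $c$, Lemma 3.2 gives
$$|\mathbb E_{p_{\rm te}}(g-f)|\le \varepsilon/6+\varepsilon/8+2\|w_\theta-w_{\theta_{\rm te}}\|_{L^1(\gamma)}\le\varepsilon/2 .$$
The function $g$ is bounded and independent of the test samples, so Hoeffding's inequality finishes the proof. ∎

## 4 Covariate Shift with Few Test Samples Solves Sparse Parity

This section contains the reduction behind all our lower bounds. Put $\alpha_k=(100\sqrt k)^{-k}$.

**Theorem 4.1.** *Let $N\ge2$, $1\le k\le N$ and $0<\beta\le1$. Suppose that an algorithm $\mathcal A$ solves the problem in time $T$ with $n$ labeled and $m$ test samples, where*
$$m\le D/N,\qquad \varepsilon\le\beta\alpha_k/8,\qquad d\ge C\,(N^3+N^2\ln n+\alpha_k^{-3}).$$
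*Then $\mathrm{SPN}(N,k,\beta)$ can be solved in time $\mathrm{poly}(T,d)$. It is enough that $\mathcal A$ works for $p_{\rm tr}=\gamma$ and $\{\pm1\}$-valued $f$.*

**The hard instances.** Write $x=(x_0,u,v)$ with $x_0\in\mathbb R$, $v\in\mathbb R^{d_1}$ and $u\in\mathbb R^{d_2}$.

- In the general problem, $d_1=d_2=\lfloor(d-1)/2\rfloor$ and $u$ is standard Gaussian. A leftover coordinate, if there is one, is independent standard Gaussian and is ignored.
- In the isotropic problem, $d_1=d-1$ and $d_2=1$. Here $u$ denotes the constant $1$ and is not a coordinate of $x$.

In both cases $d_1\ge d/3$ and $d_1d_2\ge D/9$. Let $A_1,\dots,A_N$ be independent $d_1\times d_2$ standard Gaussian matrices. For $|S|=k$, write $A_S=(A_j)_{j\in S}$ and define
$$\tau=\frac1{40\sqrt{kd_1d_2}},\qquad B_S=\tau\sum_{j\in S}A_j,\qquad F_S(x)=\prod_{j\in S}\operatorname{sign}(v^\top A_ju).$$
The training distribution is $\gamma$. The test distribution $p_S$ keeps the law of $(x_0,u)$ and draws $v\sim\mathcal N(B_Su,I)$. This shifts the mean in the isotropic problem and the covariance in the general one.

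**General scheme.** The reduction must sample from $p_S$ without knowing $S$. It therefore applies all $N$ shifts $\tau A_j$ at once. The instance depends only on $A_S$, so the other $N-k$ shifts act as Gaussian noise that is correlated across the test samples. The covariance of this noise does not depend on $S$. We subtract it from the covariance of the fresh noise that we add, and the total becomes exactly white. The subtraction is possible up to $m\approx D/N$ samples.

For a training sample, we turn a parity example $(z,y)$ into a Gaussian point with $\operatorname{sign}(v^\top A_ju)=z_j$ for every $j$. Define
$$G(u)=\frac{[A_1u,\dots,A_Nu]}{\sqrt{d_1}\,|u|},\qquad \Gamma(u)=G(u)^\top G(u).$$
For each fixed $u\neq0$, the entries of $G(u)$ are independent $\mathcal N(0,1/d_1)$. Call $u$ *good* if $\|\Gamma(u)-I\|_{op}\le1/N$.

> **Algorithm 2: Sparse parity from covariate shift**
> 1. Draw $A_1,\dots,A_N$.
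> 2. *Test samples.* Draw $u_1,\dots,u_m$, and let $U$ have these columns. Abort if $N\tau^2\|U\|_{op}^2>1/2$. Draw $W\in\mathbb R^{d_1\times m}$ with independent rows from $\mathcal N(0,\,I_m-(N-k)\tau^2U^\top U)$, and set $V=\tau\sum_{j=1}^NA_jU+W$. The $i$-th test point consists of a fresh $x_0$, the vector $u_i$, and the $i$-th column of $V$.
> 3. *Training samples.* Repeat the following $n$ times, aborting if more than $300n$ examples are used in total.
>    - (a) Draw $x_0$ and $u$. Abort if $u$ is not good. Put $G=G(u)$, $\Gamma=\Gamma(u)$ and $s=1+1/N$.
>    - (b) Take an example $(z,y)$. Set $g_j=\sqrt s\,z_j|\zeta_j|$ with independent $\zeta_j\sim\mathcal N(0,1)$. Accept with probability $\exp\!\big(-\tfrac12g^\top(\Gamma^{-1}-I/s)g\big)$, and otherwise repeat (b).
>    - (c) Set $v=G\Gamma^{-1}g+(I-G\Gamma^{-1}G^\top)\zeta'$ with $\zeta'\sim\mathcal N(0,I)$. Record $(x_0,u,v)$ with label $y$.
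> 4. Run $\mathcal A$. **Return** "planted" if its output exceeds $2\varepsilon$, and "null" otherwise.

The next three lemmas assume the bounds on $m$ and $d$ in Theorem 4.1, and hold for every fixed $S$. Their proofs are in Appendix B.

**Lemma 4.2** (Signal). *With probability at least $0.98$ over $A_S$, the pair $(\gamma,p_S)$ is close and $\mathbb E_{p_S}F_S\ge\alpha_k/2$.*

**Lemma 4.3** (Test samples). *Step 2 aborts with probability at most $0.01$. Given $A_S$ and any $U$ that does not cause an abort, the columns of $V$ are independent with laws $\mathcal N(B_Su_i,I)$.*

**Lemma 4.4** (Training samples). *A fixed $u\ne0$ fails to be good with probability at most $2e^{-d_1/(72N^2)}$. Given $A_1,\dots,A_N$, $x_0$ and a good $u$, each proposal in Step 3(b) is accepted with probability at least $1/3$. The accepted proposal yields $v\sim\mathcal N(0,I)$ and $\mathbb E[y\mid x]=\beta^*F_S(x)$. Step 3 aborts with probability at most $0.02$.*

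### Proof of Theorem 4.1

Fix the hidden set $S$, choosing it arbitrarily in the null case. Consider an idealized run of Algorithm 2 with no cap on the number of examples. Whenever $U$ or $u$ would cause an abort, this run samples directly from the conditional law in Lemma 4.3 or 4.4. It differs from the actual run with probability at most $0.03$.

In the idealized run, the training and test samples are independent given $A_1,\dots,A_N$. The conditional law of the training samples depends only on $A_S$. The two samples are therefore independent given $A_S$ alone. Given $A_S$, the test points are i.i.d. from $p_S$, and the training pairs are i.i.d. with $x\sim\gamma$ and $\mathbb E[y\mid x]=\beta^*F_S(x)$.

These labels are noisy, whereas $\mathcal A$ expects a deterministic function. Partition $\mathbb R$ into $L$ intervals of equal Gaussian measure. Let $\xi:\mathbb R\to\{\pm1\}$ be constant on each interval, with independent values of mean $\beta^*$. Put
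$$f(x)=\xi(x_0)F_S(x).$$
This function appears only in the analysis, so $L$ can be as large as we like. If the $n$ values of $x_0$ fall in distinct intervals, the labels given by $f$ have exactly the noisy law above. Take $L\ge100n^2$. The input that Algorithm 2 gives to $\mathcal A$ can then be coupled with a genuine input for the random instance $(\gamma,p_S,f)$, so that the two differ with probability at most $0.04$.

For this instance, $\mathbb E_{p_S}f=\bar\xi\cdot\mathbb E_{p_S}F_S$, where $\bar\xi$ is the average of the $L$ values of $\xi$. For large $L$, we have $|\bar\xi-\beta^*|\le\varepsilon/2$ with probability $0.99$. Suppose that this event and the event of Lemma 4.2 hold. In the null case the test mean is at most $\varepsilon/2$. In the planted case it is at least $\beta\alpha_k/2-\varepsilon/2\ge7\varepsilon/2$. An $\varepsilon$-accurate output therefore lies on the correct side of $2\varepsilon$.

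The total error probability is at most $0.04+0.01+0.02+0.1<0.2$. Since $N\le d$, $m\le d^2$ and $n\le T$, the running time is $\mathrm{poly}(T,d)$. ∎

## 5 Lower Bounds on the Number of Test Samples

We now derive three lower bounds from the reduction.

### 5.1 Hardness from Learning With Errors

**Theorem 5.1.** *Suppose that, for some constants $a,c>0$, an algorithm solves the problem in time $(d/\varepsilon)^a$ with $m\le D^{1-c}\varepsilon^{-a}$. Then $\mathrm{LWE}(\ell,q,\sigma)$ can be solved in time $2^{O(\sqrt\ell\log\ell)}$ whenever $q\le\mathrm{poly}(\ell)$ and $\sigma\le\ell^{-1/4}$.*

Theorem 4.1 tolerates a bias $\beta$ that is exponentially small in $k$. The following lemma, proved in Appendix C, is therefore enough.

**Lemma 5.2.** *Let $\binom Nk\ge100q^\ell$ and $\beta=(2/\pi)^ke^{-2\pi^2(k+1)^2\sigma^2}$. If $\mathrm{SPN}(N,k,\beta)$ can be solved in time $T$, then $\mathrm{LWE}(\ell,q,\sigma)$ can be solved in time $\mathrm{poly}(T,N,\ell,\log q)$.*

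*Proof of Theorem 5.1.* Take $k=\lceil\sqrt\ell\rceil$ and $N=100kq^k$. Then $\binom Nk\ge(N/k)^k\ge100q^\ell$, and the bias in Lemma 5.2 is $\beta=2^{-O(k)}$. Put $\varepsilon=\beta\alpha_k/8=2^{-O(k\log k)}$.

Let $d=\lceil N/\varepsilon\rceil^{b}$ for a large integer $b$ depending on $a$ and $c$. Then $D^{1-c}\varepsilon^{-a}\le D/N$. The condition on $d$ in Theorem 4.1 also holds, because $\ln n\le a\ln(d/\varepsilon)$. Theorem 4.1 and Lemma 5.2 now solve LWE in time $\mathrm{poly}(N/\varepsilon)=2^{O(\sqrt\ell\log\ell)}$. ∎

**Remark.** The isotropic hard instances belong to the exponential family with sufficient statistic $x$. Their log density ratios have norm $O(1)$ for the kernel $1+\langle x,x'\rangle$, whose diagonal has mean $O(d)$. So the same obstruction applies to the logistic and kernel logistic regression results of [AB25]. In polynomial time, the number of test samples cannot scale as a power below one of the expected squared feature norm.

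### 5.2 The Tradeoff between Time and Test Samples

**Theorem 5.3.** *Assume Conjecture 2.5. There are $c,C>0$ such that the following holds for $\varepsilon\le c$, $d\ge\varepsilon^{-C}$ and $1\le m\le D/\ln^C(1/\varepsilon)$. Every algorithm that solves the problem with $m$ test samples takes time $T\ge(D/m)^{c\kappa}/d$.*

*Proof.* Let $k$ be the largest integer with $\alpha_k\ge16\varepsilon$, so that $k=(2+o(1))\kappa$. Let $N=\lfloor\min(D/m,d^{1/4})\rfloor$. Then $N\ge\frac12(D/m)^{1/8}$, and $k\le N^{c_0}$ when $C$ is large.

If $T\ge N^k$, we are done. Otherwise $N^2\ln n\le N^3\ln N$, so Theorem 4.1 applies with $\beta=1/2$. The conjecture then gives $(Td)^{O(1)}\ge N^{c_0k}$, which is the claim. ∎

### 5.3 An Unconditional Bound for Statistical Queries

A *statistical query algorithm* sees its $m$ test samples in full, but accesses the training data only through queries $\psi(x,y)\in[-1,1]$. Each answer is an arbitrary number within $\eta$ of $\mathbb E_{p_{\rm tr}}\psi(x,f(x))$. We combine our sampler with the classical argument for parities [BFJ+94].

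**Theorem 5.4.** *Let $N\ge 2$, $1\le k\le N$, $m\le D/N$, $\varepsilon\le\alpha_k/4$ and $d\ge C(N^3+\alpha_k^{-3})$. If an algorithm solves the problem with $Q\ge1$ queries of tolerance $\eta$, then $Q/\eta^2\ge\frac1{100}\binom Nk$.*

For $d\ge\varepsilon^{-C}$ and $Dd^{-1/4}\le m\le D/2$, this gives $Q/\eta^2\ge\varepsilon^{O(1)}(D/m)^{(2+o(1))\kappa}$.

*Proof.* Suppose the bound fails. In particular $\eta\ge2^{-N/2}$. Choose $S$ uniformly, and let $f=\pm F_S$ with a uniform sign. Generate the test samples by the idealized Step 2. Unless an abort would occur, they are produced without reference to $S$.

For $y=\pm1$, write a query as $\psi_0(x)+y\psi_1(x)$, where $|\psi_1|\le1$. Let the oracle give the *default* answer $\mathbb E_\gamma\psi_0$ whenever $|\mathbb E_\gamma\psi_1F_S|\le\eta$, and the exact answer otherwise.

By Lemma 4.4 and Markov's inequality, with probability $0.99$ over the matrices we have $\Pr_u[u\text{ is not good}]\le\eta/2$. Fix such matrices, together with the randomness of Step 2 and of the algorithm. This fixes the $Q$ queries that are made when all answers are default.

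Put $z(x)=(\operatorname{sign}(v^\top A_ju))_{j\le N}$. Given a good $u$, the acceptance bound in Lemma 4.4 shows that $z(x)$ takes each value with probability at most $3\cdot2^{-N}$ under $\gamma$. So for each query there is a function $h:\{\pm1\}^N\to[-3,3]$ such that
$$\mathbb E_\gamma[\psi_1F_S\mathbf 1_{u\text{ good}}]=\mathbb E_{z\text{ uniform}}[h(z)\chi_S(z)]\quad\text{for all }S .$$
By Parseval's identity, this exceeds $\eta/2$ in absolute value for at most $36/\eta^2$ sets $S$. Thus all $Q$ answers are default, except with probability $0.36$ over $S$.

Adding the failure probabilities of Lemmas 4.2 and 4.3, the following hold together with probability at least $0.6$. The pair is close, the output is the same for both signs of $f$, and the two correct answers differ by at least $\alpha_k>2\varepsilon$. The algorithm therefore fails on a close pair with probability at least $0.3$, a contradiction. ∎

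## 6 Trading Test Samples for Time

We finish with an algorithm that matches Theorem 5.3. Let $K$ be the least integer with $K\geq 11$ and $(4e/K)^{K/2}\le\varepsilon/8$. Then $K=(2+o(1))\kappa$ and $K^K=\mathrm{poly}(1/\varepsilon)$.

**Theorem 6.1.** *If $C(D/d)\varepsilon^{-3}\le m\le D$, the problem can be solved with $m$ test samples in time $\mathrm{poly}(d/\varepsilon)\,(D/m)^K$.*

We expand the density ratio to order $K$ in the unknown shift, and estimate each term without bias from independent batches of test samples. The resulting weights are very noisy, and we pay for this with labeled samples. Their inner product with a fixed bounded $f$, however, has a variance that does not depend on the dimension. The proof is in Appendix D.

## A Proofs from Section 3

*Proof of Lemma 3.2.* Work in an eigenbasis of $\Delta$, with eigenvalues $\lambda_i\in[-1/8,1/8]$. A Gaussian integral gives
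$$\mathbb E_\gamma w_\theta^7=\prod_i(1+\lambda_i)^{-3}(1-6\lambda_i)^{-1/2}\exp\frac{21\mu_i^2}{1-6\lambda_i}.$$
In the logarithm of the first two factors, the terms linear in $\lambda_i$ cancel. So the product is $\exp(O(|\theta|^2))=O(1)$, which proves the first bound.

The derivative of $w_\theta$ in a unit direction $(\dot\mu,\dot\Delta)$ is $w_\theta P$, where the score $P$ is a quadratic polynomial. With $\Sigma=I+\Delta$,
$$\mathbb E_{p_\theta}P^2=|\Sigma^{-1/2}\dot\mu|^2+\tfrac12|\Sigma^{-1/2}\dot\Delta\Sigma^{-1/2}|^2=O(1).$$
By Cauchy–Schwarz and hypercontractivity,
$$\mathbb E_\gamma(w_\theta P)^4=\mathbb E_{p_\theta}w_\theta^3P^4\le(\mathbb E_\gamma w_\theta^7)^{1/2}(\mathbb E_{p_\theta}P^8)^{1/2}=O(1).$$
Integrating along a segment in the convex set $\mathcal P$ proves the second bound. ∎

*Proof of Lemma 3.3.* The set $\mathcal P$ has dimension at most $2D$ and radius less than $3$. Take $3\cdot2^{-j}$-nets $\mathcal P_j\subseteq\mathcal P$ with $\mathcal P_0=\{0\}$ and $\ln|\mathcal P_j|=O(D(j+1))$. Let $\mathcal P_*=\mathcal P_J$, where $J=O(\ln(1/\varepsilon))$.

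For $j\ge1$ and $\theta\in\mathcal P_j$, let $\theta^-$ be a nearest point of $\mathcal P_{j-1}$, and put $h_{j,\theta}=(w_\theta-w_{\theta^-})f$. Put $h_{0,0}=f$. By Lemma 3.2,
$$\mathbb E_{p_{\rm tr}}h_{j,\theta}^2\le\|w_{\theta_{\rm tr}}\|_{L^2(\gamma)}\|h_{j,\theta}\|_{L^4(\gamma)}^2=O(4^{-j}).$$

For a variable of variance $\sigma^2$ and $n\ge C\ln(1/\delta)$, the median-of-means estimator has error $O(\sigma\sqrt{\ln(1/\delta)/n})$ with probability $1-\delta$ [LM19]. Apply it to every $h_{j,\theta}$ on the same sample, with $\delta=2^{-j}/(200|\mathcal P_j|)$. With probability $0.99$, for every $j$, all errors at level $j$ are $O(2^{-j}\sqrt{D(j+1)/n})$.

For $\theta\in\mathcal P_J$, let $\widehat F(\theta)$ be the sum of the estimates along the chain from $\theta$ to $0$. The sum of the true means telescopes, so $\widehat F(\theta)$ is within $O(\sqrt{D/n})$ of $\mathbb E_{p_{\rm tr}}w_\theta f$. Finally,
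$$|\mathbb E_{p_{\rm tr}}w_\theta f-\mathbb E_{p_\theta}f|\le\|w_{\theta_{\rm tr}}-1\|_{L^2(\gamma)}\|w_\theta\|_{L^2(\gamma)}=O(\eta).$$
Taking $n=CD/\varepsilon^2$ and $\eta=c\varepsilon$ completes the proof. ∎

## B Proofs from Section 4

*Proof of Lemma 4.2.* The entries of $B_S$ are independent $\mathcal N(0,1/(1600d_1d_2))$. By Chebyshev's inequality, $|B_S|\le1/20$ with probability $0.99$. This gives closeness in the isotropic problem. In the general problem the means agree, and the covariance of $(u,v)$ under $p_S$ is
$$I+\begin{pmatrix}0&B_S^\top\\ B_S&B_SB_S^\top\end{pmatrix}.$$
The perturbation has squared norm at most $2/20^2+1/20^4<1/100$, so this pair is close as well.

Now fix $u$. Let $G_S$ consist of the columns of $G(u)$ indexed by $S$, and put
$$E=G_S^\top G_S-I,\qquad t=\frac{|u|}{40\sqrt{kd_2}} .$$
Then $B_Su=tG_S\mathbf 1$. Under $p_S$, given $u$, the vector $G_S^\top v$ therefore has law $\mathcal N(t(I+E)\mathbf 1,\,I+E)$, and $F_S$ is the product of its signs. If $E$ were zero, this product would have mean $(2\Phi(t)-1)^k$, where $\Phi$ is the standard normal distribution function.

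When $|E|\le1/2$, the KL divergence of this law from $\mathcal N(t\mathbf 1,I)$ is
$$\tfrac12\big(\operatorname{tr}E-\ln\det(I+E)+t^2|E\mathbf 1|^2\big)\le\tfrac12(1+kt^2)|E|^2 .$$
We use Pinsker's inequality in this case, and the trivial bound $2$ otherwise. In both cases,
$$\big|\mathbb E_{p_S}[F_S\mid u]-(2\Phi(t)-1)^k\big|\le4|E|\sqrt{1+kt^2}.$$
For each $u$ we have $\mathbb E_{A_S}|E|^2=k(k+1)/d_1$. Also $\mathbb E_u\,kt^2=1/1600$. Hence
$$\mathbb E_{A_S}\Big|\mathbb E_{p_S}F_S-\mathbb E_u(2\Phi(t)-1)^k\Big|\le 6k/\sqrt{d_1}.$$
Since $d_1\ge C\alpha_k^{-3}/3$ and $k^2\alpha_k\le1$, Markov's inequality bounds this difference by $\alpha_k/4$ with probability $0.99$.

Finally, $|u|\ge0.8\sqrt{d_2}$ with probability at least $3/4$. In that event $t\ge1/(50\sqrt k)$, and so $2\Phi(t)-1\ge1/(100\sqrt k)$. Thus $\mathbb E_u(2\Phi(t)-1)^k\ge3\alpha_k/4$, and the lemma follows. ∎

*Proof of Lemma 4.3.* In the isotropic problem, $\|U\|_{op}^2=m\le D/N$. In the general problem, Fact 2.3 gives $\|U\|_{op}\le\sqrt m+2\sqrt{d_2}$ with probability $0.99$. Then $\|U\|_{op}^2\le2m+8d_2\le10D/N$, because $N\le d$. In both cases $N\tau^2\|U\|_{op}^2\le90/1600<1/2$, so there is no abort.

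When there is no abort, the covariance used for $W$ is positive definite, and
$$V-B_SU=\tau\sum_{j\notin S}A_jU+W .$$
Given $(U,A_S)$, the rows of this matrix are independent centered Gaussians with covariance
$$(N-k)\tau^2U^\top U+\big(I_m-(N-k)\tau^2U^\top U\big)=I_m .$$
So its entries are independent standard Gaussians. ∎

*Proof of Lemma 4.4.* We have $d_1\ge36N^3$. Apply Fact 2.3 with $t=\sqrt{d_1}/(6N)$. Except with probability $2e^{-d_1/(72N^2)}$, all singular values of $G(u)$ lie within $1/(3N)$ of $1$. In that case $u$ is good.

Fix the matrices and a good $u$. Since $z$ is uniform, a proposal $g$ has law $\mathcal N(0,sI)$. Since $\Gamma\preceq sI$, the acceptance rule is a valid probability. Multiplying it by the proposal density shows that an accepted $g$ has law $\mathcal N(0,\Gamma)$. The overall acceptance probability is
$$s^{-N/2}(\det\Gamma)^{1/2}\ge\Big(\frac{N-1}{N+1}\Big)^{N/2}\ge\frac13 .$$
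Acceptance does not look at $y$, so the accepted pair still satisfies $\mathbb E[y\mid g]=\beta^*\chi_S(\operatorname{sign}g)$.

The matrix $\Pi=G\Gamma^{-1}G^\top$ is an orthogonal projection. The two summands of $v$ are independent centered Gaussians with covariances $\Pi$ and $I-\Pi$, so $v\sim\mathcal N(0,I)$. Also $G^\top v=g$, so $\chi_S(\operatorname{sign}g)=F_S(x)$.

Because $d\ge C(N^3+N^2\ln n)$, a union bound shows that all $n$ vectors $u$ are good with probability $0.99$. The expected number of proposals is then at most $3n$. By Markov's inequality, the cap is exceeded with probability at most $0.01$. ∎

## C Proofs from Section 5

*Proof of Lemma 5.2.* We round a vector $b=(b_0,\dots,b_N)\in\mathbb T^{N+1}$ to an example $(z,y)$ as follows. Put $z_j=\operatorname{sign}\cos(2\pi b_j)$ for $j\ge1$, and let $y$ be a random sign with mean $\cos(2\pi b_0)$. Let $\mathcal B$ be the test that rounds $T$ vectors and runs the SPN algorithm on the result.

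Let $S$ be a uniform $k$-subset of $[N]$. Let $J_S\in\mathbb Z^{(N+1)\times N}$ be the identity matrix with the row $\mathbf 1_S^\top$ added on top, so that $\|J_S\|_{op}^2=k+1$. Let $e_i\sim\mathcal N(0,(k+1)\sigma^2I_{N+1})$ and uniform $r_i\in\mathbb Z_q^\ell$ be independent. Consider four distributions on $T$-tuples, given by their $i$-th vectors:

- $H_0$: uniform in $\mathbb T^{N+1}$;
- $H_1$: $Mr_i/q+e_i$, for one uniform $M\in\mathbb Z_q^{(N+1)\times\ell}$;
- $H_2$: $J_SM'r_i/q+e_i$, for one uniform $M'\in\mathbb Z_q^{N\times\ell}$;
- $H_3$: $J_S\omega_i+e_i$, for independent uniform $\omega_i\in\mathbb T^N$.

Rounding $H_0$ gives null examples. In $H_3$, the coordinates $b_1,\dots,b_N$ are uniform and independent of the noise. Moreover $b_0=\sum_{j\in S}b_j+e^*$, with an independent $e^*\sim\mathcal N(0,(k+1)^2\sigma^2)$. Since $\mathbb E[e^{2\pi \mathrm i b_j}\mid z_j]=2z_j/\pi$, we get $\mathbb E[y\mid z]=\beta\chi_S(z)$. So $\mathcal B$ distinguishes $H_0$ from $H_3$ with advantage $0.6$.

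For $S\ne S'$, the vector $\mathbf 1_S-\mathbf 1_{S'}$ has an entry $\pm1$, so $S\mapsto\mathbf 1_S^\top M'$ is a universal hash family. By the leftover hash lemma, $J_SM'$ is within statistical distance $\frac12\big(q^\ell/\binom Nk\big)^{1/2}\le0.05$ of uniform. The same bound holds between $H_1$ and $H_2$. Hence $\mathcal B$ has advantage at least $1/4$ on one of the pairs $(H_0,H_1)$ and $(H_2,H_3)$.

In either case we can distinguish $T$ LWE vectors, with a common matrix and independent secrets, from uniform vectors.

- For the first pair, add $\mathcal N(0,k\sigma^2I)$ to each vector. LWE vectors become $H_1$, and uniform vectors become $H_0$.
- For the second pair, map $\omega\in\mathbb T^N$ to $J_S\omega$ and add $\mathcal N\big(0,\sigma^2((k+1)I-J_SJ_S^\top)\big)$. LWE vectors become $H_2$. Uniform vectors become $H_3$, because a uniform vector has the same law as a uniform vector plus independent $\mathcal N(0,\sigma^2I)$ noise.

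A hybrid argument over the $T$ secrets gives advantage $1/(4T)$ against ordinary LWE. To amplify it, note that fresh samples, with $\langle a_i,r'\rangle/q$ added to $b_i$ for a fresh uniform $r'$, form an independent instance. Repeating $O(T^2)$ times, and comparing the acceptance frequency with that on simulated uniform inputs, gives constant advantage. ∎

## D Proofs from Section 6

*Proof of Theorem 6.1.* The final average will use $n$ labeled samples, with $n$ chosen below. First apply Fact 2.2 with $\eta=c/\sqrt n$, which costs $O(Dn)$ samples. The joint law of $n$ further training points has KL divergence $O(c^2)$ from $\gamma^{\otimes n}$. At a loss of $0.02$ in probability, we may therefore assume that they are drawn from $\gamma$, and that $\theta_{\rm te}=(\mu_{\rm te},\Delta)\in\mathcal P$ with $|\mu_{\rm te}|\le3/2$.

**A reference Gaussian.** In the isotropic problem, put $p_{\rm ref}=\gamma$, $s=1$ and $\vartheta=\mu_{\rm te}$.

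In the general problem, put $s=2$. With probability $0.99$, half of the test samples give $\widehat\mu$ and $\widehat\Delta$ with $|\widehat\mu-\mu_{\rm te}|\le\varepsilon/10$ and $\|\widehat\Delta-\Delta\|_{op}\le\varepsilon/10$. Obtain $\Delta_0$ by soft-thresholding the eigenvalues of $\widehat\Delta$ at $\varepsilon/10$. Then $\|\Delta_0-\Delta\|_{op}\le\varepsilon/5$, and Weyl's inequality gives $|\Delta_0|\le|\Delta|$. Put $p_{\rm ref}=\mathcal N(\widehat\mu,I+\Delta_0)$, whose parameter lies in $\mathcal P$.

By Pinsker's inequality, replacing the test mean by $\widehat\mu$ changes $\mathbb E_{p_{\rm te}}f$ by at most $\varepsilon/8$. In coordinates where $p_{\rm ref}$ is standard, the modified target is $\mathcal N(0,I+\vartheta)$ with $\|\vartheta\|_{op}\le\varepsilon$.

In both problems $|\vartheta|\le2$. Split the remaining test samples into $K$ batches. They give independent unbiased estimates $\widehat\vartheta_1,\dots,\widehat\vartheta_K$ of $\vartheta$, using sample means when $s=1$ and sample covariances of paired differences when $s=2$. Viewed as a vector in $\mathbb R^D$, each estimate has covariance at most $\nu I$, where $\nu=O(K/m)\le1$.

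**The expansion.** Work in coordinates where $p_{\rm ref}$ is standard, and take norms with respect to it. Let $R_\vartheta$ be the density, relative to $p_{\rm ref}$, of $\mathcal N(\vartheta,I)$ when $s=1$ and of $\mathcal N(0,I+\vartheta)$ when $s=2$.

Define the Hermite tensors by $e^{\langle t,x\rangle-|t|^2/2}=\sum_r\langle t^{\otimes r},\mathrm{He}_r(x)\rangle/r!$. Different degrees are orthogonal, and $\|\langle Y,\mathrm{He}_r\rangle\|_2\le\sqrt{r!}\,|Y|$. For a tensor $Y$ of order $sj$, put
$$\mathcal H_j[Y]=\frac{\langle Y,\mathrm{He}_{sj}\rangle}{j!\,(s!)^j},\qquad\text{so that}\quad\|\mathcal H_j[Y]\|_2\le|Y| .$$
Since $\mathbb E_{p_{\rm ref}}[R_\vartheta\, e^{\langle t,x\rangle-|t|^2/2}]=\exp(\langle\vartheta,t^{\otimes s}\rangle/s!)$, the Hermite expansion of $R_\vartheta$ is $\sum_j\mathcal H_j[\vartheta^{\otimes j}]$.

Take $\lambda=\sqrt K/2\ge1$, and note that $\lambda\varepsilon\le1/2$. The quantity
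$$\|R_{\lambda\vartheta}\|_2^2=\sum_j\lambda^{2j}\|\mathcal H_j[\vartheta^{\otimes j}]\|_2^2$$
equals $e^{\lambda^2|\vartheta|^2}$ when $s=1$ and $\det(I-\lambda^2\vartheta^2)^{-1/2}$ when $s=2$. Both are at most $e^{K}$. So the part of $R_\vartheta$ with $j>K$ has norm at most $(4e/K)^{K/2}\le\varepsilon/8$.

**The estimator.** Define
$$\widehat R=\sum_{j=0}^K\mathcal H_j[\widehat\vartheta_1\otimes\dots\otimes\widehat\vartheta_j],\qquad Z=\frac1n\sum_{i=1}^n\frac{p_{\rm ref}(x_i)}{\gamma(x_i)}\,\widehat R(x_i)f(x_i),$$
where $\widehat R$ is pulled back to the coordinates in which $x_i\sim\gamma$.

Given the test samples, $Z$ has mean
$$\mathbb E_{p_{\rm ref}}\widehat Rf=\sum_{j\le K}\langle Y_j,\widehat\vartheta_1\otimes\dots\otimes\widehat\vartheta_j\rangle .$$
Here $Y_j$ represents the linear functional $Y\mapsto\mathbb E_{p_{\rm ref}}[f\,\mathcal H_j[Y]]$, so $|Y_j|\le1$. The expectation of this sum over the batches is within $\varepsilon/4$ of $\mathbb E_{p_{\rm te}}f$.

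The second-moment matrix of $\widehat\vartheta_1\otimes\dots\otimes\widehat\vartheta_j$ is the tensor product of the matrices $\vartheta\vartheta^\top+\operatorname{Cov}\widehat\vartheta_i$. Expanding this product shows that the $j$-th term of the sum has variance at most $(4+\nu)^j-4^j\le K5^K\nu$. Since $2^{O(K)}=\varepsilon^{-o(1)}$ and $m\ge C\varepsilon^{-3}$, the whole sum has standard deviation at most $\varepsilon/100$.

It remains to bound the variance that comes from the labeled samples. By Cauchy–Schwarz, Lemma 3.2 and hypercontractivity,
$$\mathbb E_\gamma\big(p_{\rm ref}\widehat R/\gamma\big)^2\le\big(\mathbb E_\gamma(p_{\rm ref}/\gamma)^3\big)^{1/2}\,\|\widehat R\|_4^2\le C\,9^K\|\widehat R\|_2^2 .$$
Also $\mathbb E\|\widehat R\|_2^2\le(K+1)(4+\nu D)^K=\mathrm{poly}(1/\varepsilon)(D/m)^K$. Hence some $n=\mathrm{poly}(1/\varepsilon)(D/m)^K$ makes the expected conditional variance of $Z$ at most $(\varepsilon/100)^2$. Chebyshev's inequality now gives $|Z-\mathbb E_{p_{\rm te}}f|\le\varepsilon$ with overall probability at least $0.9$.

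**Running time.** By polarization, the $j$-th term of $\widehat R(x)$ is a linear combination of $2^j$ values $\mathcal H_j[\omega^{\otimes j}](x)$ with $\omega=\pm\widehat\vartheta_1\pm\dots\pm\widehat\vartheta_j$. Each such value is the coefficient of $\lambda^j$ in the explicit function $\lambda\mapsto R_{\lambda\omega}(x)$, which power series arithmetic computes in time $\mathrm{poly}(d,K)$. Each weight therefore costs $\mathrm{poly}(d/\varepsilon)$ time, and the theorem follows. ∎
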